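# A design-adaptive $\ell_1$-oracle inequality for the Lasso in mixtures of Gaussian regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\ell_1$-penalized maximum likelihood estimator in a mixture of $K$ Gaussian regressions with fixed design, the standard deviations being confined to a compact subinterval of $(0,\infty)$. Meynet's oracle inequality for this estimator requires a regularization parameter $\lambda$ larger than $n^{-1/2}$, and gives no rate faster than $\lambda$. We prove an oracle inequality that holds for every $\lambda>0$ and every design, with a remainder given by an explicit Gaussian functional of the design. In Hellinger loss, it needs no assumption on the true density, the means or the proportions. In Kullback–Leibler loss, it holds with leading constant arbitrarily close to one, provided that the means are bounded and the true density is a Gaussian mixture obeying the same bounds. If the columns of all sub-designs have covering numbers of order $\delta^{-V}$ and the true density is in the model with $\ell_1$-norm at most $R$, a suitably tuned Lasso has squared Hellinger risk at most of order
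$$K^{\frac{(2-V)_+}{2V+2}}R^{\frac V{V+1}}n^{-\frac{V+2}{2V+2}}+\frac{K\ln n}n .$$
For each $V>0$ we exhibit designs on which this is the minimax rate for large $n$, assuming $R\gtrsim K^2$ when $V<2$.

**Mathematics Subject Classification.** 62G08, 62H30, 62J07.

**Keywords and phrases.** Mixture of regressions, Lasso, $\ell_1$-oracle inequalities, correlated design, small ball probabilities.

## 1. Introduction

When a population is made of several unobserved groups, a single linear model may describe the response poorly. A mixture of $K$ Gaussian regressions gives each group its own coefficient vector $\mu_k\in\mathbb R^p$. For large $p$, Städler *et al.* [22] proposed to fit such a mixture by $\ell_1$-penalized maximum likelihood, and proved a sparsity oracle inequality under eigenvalue and margin conditions.

These conditions can be avoided by comparing the Lasso with its deterministic counterpart, as Massart and Meynet [17] did in linear regression. Meynet [18] carried this approach over to mixtures. She assumes that the true density is in the model, that the means and variances are bounded, and that the proportions are bounded from below. Her Theorem 3.1 states that, if
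$$\lambda\gtrsim K(\ln n)^2\sqrt{\frac{\ln(2p+1)}n},\tag{1.1}$$
then the Kullback–Leibler risk is at most $1+\kappa^{-1}$ times the best penalized approximation error, plus a term of order $\lambda+K^{3/2}\ln n/\sqrt n$. Devijver [7] extended this to multivariate responses. Nguyen *et al.* [20] extended it to mixtures of experts, and noted that the right dependence on $K$ was open. These three results require $\lambda$ to exceed a multiple of $n^{-1/2}$, and their bounds are at least $\lambda$.

In linear regression this restriction is known to be wasteful. When the covariates are strongly correlated, smaller values of $\lambda$ give faster rates, as shown by van de Geer and Lederer [24], Hebiri and Lederer [10] and Dalalyan *et al.* [6]. Total variation penalties, with their rate $n^{-2/3}$, are the classical example [16]. Bellec [3] showed that the fit of the Lasso to pure noise bounds its error from below. These arguments rely on the quadratic loss. They do not apply to a mixture, whose likelihood is not concave and whose parameters may not be identifiable.

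In this paper, we remove the lower bound on $\lambda$. Let $X$ be the design matrix, $\xi$ a standard Gaussian vector and $a_\sigma$ the lower bound on the standard deviations. A simplified form of our result is that, for every true density and every $\lambda>0$,
$$\mathbb E\,h_n^2(s_0,\widehat s(\lambda))\le\inf_\psi\big\{\mathrm{KL}_n(s_0,s_\psi)+\lambda|\psi|_1\big\}+\frac{6K}n\left[\ln\frac1{\mathbb P\big(\|X^T\xi\|_\infty\le na_\sigma\lambda/6\big)}+\ell_n\right],\tag{1.2}$$
where $h_n$ is the Hellinger distance and $\ell_n$ is of order $\ln n$. Thus $\lambda$ need not dominate the noise with high probability: one pays the logarithm of that probability. Under boundedness assumptions weaker than those of [18], we obtain an inequality of the same form in Kullback–Leibler loss, with leading constant $1+\kappa^{-1}$.

The full statement replaces the factor $K$ in front of the logarithm by a maximum over partitions of the sample. This refinement determines the cost of heterogeneity. On designs with entropy exponent $V$, the leading term of the Hellinger bound grows like $K^{(2-V)/(2V+2)}$ if $V<2$, and is free of $K$ if $V\ge2$. Minimax lower bounds show that neither regime can be improved in general.

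The proof goes through the integral of the maximized penalized likelihood, in the sense of Shtarkov [21]. Risk bounds in terms of code lengths go back to Barron and Cover [2]. Grünwald and Mehta [8] bound the excess risk by the Shtarkov integral of a tilted family. We need the integral of the mixture likelihood itself, because it splits into $K$ linear problems once the labels are introduced. Such complete-data integrals are used for clustering in [12], and Mourtada [19] relates Gaussian Shtarkov integrals to convex geometry. We bound ours by the functional Santaló inequality [1].

Section 2 sets the framework and Section 3 states the results. The oracle inequality is proved in Section 4. Its consequences and the lower bounds are proved in Section 5, and three lemmas are deferred to Section 6.

## 2. Notations and framework

### 2.1. The models

Let $n\ge2$ and let $x_1,\dots,x_n\in\mathbb R^p$ be the rows of a deterministic matrix $X$. We observe independent real variables $Y_1,\dots,Y_n$, where $Y_i$ has density $s_{0,i}=s_0(\cdot|x_i)$. Write $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density, and $\varphi=\varphi_1$. For $\psi=(\mu_k,\sigma_k,\pi_k)_{k\le K}$, put
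$$s_{\psi,i}(y)=s_\psi(y|x_i)=\sum_{k=1}^K\pi_k\varphi_{\sigma_k}(y-\mu_k^Tx_i),\qquad|\psi|_1=\sum_{k=1}^K\|\mu_k\|_1 .$$
We also set $\|X\|_n=\max_j(n^{-1}\sum_ix_{ij}^2)^{1/2}$, and denote the Euclidean norm by $\|\cdot\|$.

### 2.2. Boundedness assumptions

Throughout, $\Psi$ is any nonempty set of parameters such that
$$0<a_\sigma\le\sigma_k\le A_\sigma<\infty,\qquad\pi_k\ge0,\qquad\sum_k\pi_k=1.\tag{2.1}$$
Proportions may vanish, so $K$ is only an upper bound on the number of groups. The following assumption is used only for the Kullback–Leibler loss.

**(B)** There is $A_\mu$ such that $|\mu_k^Tx_i|\le A_\mu$ for all $\psi\in\Psi$, $k$ and $i$. Moreover, each $s_{0,i}$ is a mixture of normal densities with means in $[-A_\mu,A_\mu]$ and standard deviations in $[a_\sigma,A_\sigma]$.

The mixing distribution in (B) is arbitrary and may depend on $i$. The hypotheses of [18], read at the design points, imply (B).

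### 2.3. The Lasso estimator

For two densities, let $\mathrm{KL}(s,t)=\int s\ln(s/t)$ and $h^2(s,t)=\frac12\int(\sqrt s-\sqrt t)^2$. Recall that $2h^2\le-2\ln(1-h^2)\le\mathrm{KL}$. We denote by $\mathrm{KL}_n$ and $h_n^2$ the averages of these quantities over the design points. The Lasso is $\widehat s(\lambda)=s_{\widehat\psi}$, where $\widehat\psi$ is a measurable choice of
$$\widehat\psi\in\operatorname*{argmin}_{\psi\in\Psi}\Big\{-\frac1n\sum_{i=1}^n\ln s_{\psi,i}(Y_i)+\lambda|\psi|_1\Big\}.\tag{2.2}$$
A minimizer exists when $\Psi$ is closed. Its benchmark is
$$\mathcal D(\lambda)=\inf_{\psi\in\Psi}\big\{\mathrm{KL}_n(s_0,s_\psi)+\lambda|\psi|_1\big\}.$$
For a minimizer up to $\eta$, the proofs apply with $\mathcal D(\lambda)+\eta$ in place of $\mathcal D(\lambda)$.

### 2.4. The noise level of the design

For $I\subset\{1,\dots,n\}$, let $X_I$ be the submatrix with rows in $I$, and let $\xi_I$ be a standard Gaussian vector of $\mathbb R^I$. For $\tau>0$, run the ordinary Lasso on this noise:
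$$\widehat\beta\in\operatorname*{argmin}_\beta\Big\{\tfrac12\|\xi_I-X_I\beta\|^2+\tau\|\beta\|_1\Big\},\qquad N_I(\tau)=\|X_I\widehat\beta\|^2 .$$
Define
$$\omega_I(\tau)=\ln\mathbb E\,e^{N_I(\tau)/2},\qquad\Omega_K(\tau)=\max_{I_1,\dots,I_K}\sum_{k=1}^K\omega_{I_k}(\tau).$$
The maximum is over partitions of $\{1,\dots,n\}$ into $K$ possibly empty sets, and $\omega_\emptyset=0$. We drop the index $I$ when it is the whole sample.

The optimality conditions show that $\xi_I-X_I\widehat\beta$ is the projection of $\xi_I$ on the symmetric convex set $\mathcal C_I(\tau)=\{u:\|X_I^Tu\|_\infty\le\tau\}$. They also give $N_I(\tau)=2F_I(\xi_I,\tau)$, where
$$F_I(y,\tau):=\sup_\beta\Big\{\langle y,X_I\beta\rangle-\tfrac12\|X_I\beta\|^2-\tau\|\beta\|_1\Big\}=\tfrac12\operatorname{dist}^2\big(y,\mathcal C_I(\tau)\big).\tag{2.3}$$
Hence $N_I$, $\omega_I$ and $\Omega_K$ are nonincreasing in $\tau$, and
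$$e^{\omega_I(\tau)}=\int_{\mathbb R^I}\sup_\beta\Big\{e^{-\tau\|\beta\|_1}\prod_{i\in I}\varphi(y_i-\beta^Tx_i)\Big\}\,dy.\tag{2.4}$$

## 3. An $\ell_1$-oracle inequality for every regularization parameter

### 3.1. The main result

For $c>0$, put
$$\mathcal R_c(\lambda)=\frac cn\Big[\Omega_K\Big(\frac{na_\sigma\lambda}c\Big)+K\ell_n\Big],\qquad\ell_n=\ln\Big[(n+1)\Big(2+n\ln\frac{A_\sigma}{a_\sigma}\Big)\Big].$$

**Theorem 3.1.** *Assume (2.1). For every design and every $\lambda>0$, the Lasso (2.2) satisfies the following inequalities.*

*(i) Whatever the true density,*
$$\mathbb E\,h_n^2(s_0,\widehat s(\lambda))\le\mathcal D(\lambda)+\mathcal R_6(\lambda).$$

*(ii) Under (B), with $\Gamma=(9A_\mu^2+22A_\sigma^2)/a_\sigma^2$,*
$$\mathbb E\,\mathrm{KL}_n(s_0,\widehat s(\lambda))\le\Gamma\big(\mathcal D(\lambda)+\mathcal R_6(\lambda)\big).$$

*(iii) Under (B), for every $\kappa\ge1$ there is a constant $C$, depending only on $\kappa$, $A_\mu/a_\sigma$ and $A_\sigma/a_\sigma$, such that*
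$$\mathbb E\,\mathrm{KL}_n(s_0,\widehat s(\lambda))\le(1+\kappa^{-1})\mathcal D(\lambda)+\mathcal R_C(\lambda).$$

**Remark 3.2.** The constant $C$ is given in (4.5). It is exponential in the squares of the two ratios, whereas the constants of [18] are polynomial in them. Part (ii) has polynomial constants, at the price of a larger leading factor.

The remainder can be estimated as follows.

**Proposition 3.3.** *Let $\tau>0$ and $\tau_0=\|X\|_n\sqrt{2n\ln(2p)}$.*

*(a) $\omega(\tau)\le\Omega_K(\tau)\le K\omega(\tau)$.*

*(b) $\omega_I(\tau)\le-\ln\mathbb P(\|X_I^T\xi_I\|_\infty\le\tau)$ for every $I$. In particular, $\omega(\tau)\le\ln2$ for $\tau\ge\tau_0$.*

*(c) With $J(\tau)=\lceil\ln_+(\tau_0/\tau)/\ln(3/2)\rceil$,*
$$\tfrac12\mathbb EN(\tau)\le\omega(\tau)\le(1+J(\tau))\big(1+\tfrac32\mathbb EN(\tau/7)\big).$$

Parts (a) and (b) give (1.2). They also show that
$$\lambda\ge\frac{c\|X\|_n}{a_\sigma}\sqrt{\frac{2\ln(2p)}n}\quad\Longrightarrow\quad\mathcal R_c(\lambda)\le\frac{cK(\ell_n+\ln2)}n.\tag{3.1}$$
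With Theorem 3.1(iii), this gives the conclusion of [18] without the factor $K(\ln n)^2$ in (1.1) and without a lower bound on the proportions. The remainder is also reduced to order $K\ln n/n$. The main interest of the theorem, however, lies below the threshold (3.1).

### 3.2. Rates for correlated designs

Let $D,H,V>0$ and consider the following condition.

**(E)** We have $|x_{ij}|\le D$. For every nonempty $I$ and every $\delta\in(0,1]$, the columns of $X_I$ can be covered by at most $H\delta^{-V}$ Euclidean balls of radius $\delta D\sqrt{|I|}$.

Below, $C_V$ and $c_V$ are positive constants depending only on $V$, whose values may change.

**Corollary 3.4.** *Assume (2.1) and (E). Then, for all $\tau>0$,*
$$\Omega_K(\tau)\le C_VHK^{(1-V/2)_+}\big(D\sqrt n/\tau\big)^V.\tag{3.2}$$
*Suppose moreover that $s_0=s_{\psi_0}$, with $\psi_0\in\Psi$ and $|\psi_0|_1\le R$ for some $R>0$. Put*
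$$\rho_n=H^{\frac1{V+1}}K^{\frac{(2-V)_+}{2V+2}}\Big(\frac{RD}{a_\sigma}\Big)^{\frac V{V+1}}n^{-\frac{V+2}{2V+2}}.$$
*For $\lambda=\rho_n/R$,*
$$\mathbb E\,h_n^2(s_0,\widehat s(\lambda))\le C_V\rho_n+\frac{6K\ell_n}n.\tag{3.3}$$
*Under (B), the Kullback–Leibler risk is at most $\Gamma$ times this bound.*

The exponent of $n$ is better than $1/2$ for every $V$, and $p$ does not appear.

For example, take $p=n$ and $x_{ij}=\mathbb 1_{i\ge j}$. Then $\|\mu_k\|_1$ is the total variation of the $k$th regression curve plus the absolute value of its first term. The columns of $X_I$ belong to a sequence $v_0,\dots,v_{|I|}$ with $\|v_j-v_l\|^2=|j-l|$, so (E) holds with $D=1$ and $H=V=2$. A mixture of $K$ curves of bounded variation is therefore estimated at the rate
$$\Big(\frac R{a_\sigma n}\Big)^{2/3}+\frac{K\ell_n}n ,$$
while the bound of [18] is never smaller than a multiple of $n^{-1/2}$. More generally, by Haussler's theorem [9], indicators of sets from a class of VC dimension $d\ge1$ satisfy (E) with $V=2d$ and $H$ depending only on $d$.

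### 3.3. Lower bounds

We first show that the powers of $n$, $R$ and $K$ in $\rho_n$ are all optimal. Let $n=p$ be a power of two. Let $(w_{ij})$ be a Hadamard matrix, that is, a matrix with entries $\pm1$ and orthogonal columns, chosen with $w_{i1}=1$. Put
$$x_{ij}=j^{-1/V}w_{ij}.\tag{3.4}$$
All but at most $\delta^{-V}$ columns of $X_I$ have norm at most $\delta\sqrt{|I|}$. Hence (E) holds with $D=1$ and $H=2$.

**Theorem 3.5.** *Let $V>0$, $K\ge1$ and $R>0$. If $V<2$, assume that $R\ge8K(K-1)a_\sigma$. For the design (3.4) and all $n\ge n_0(V,K,R/a_\sigma)$,*
$$\inf_{\widetilde s}\ \sup_{\psi_0}\ \mathbb E_{\psi_0}h_n^2(s_{\psi_0},\widetilde s)\ge c_V\rho_n .$$
*The infimum is over all estimators, and the supremum is over all $\psi_0$ satisfying (2.1) and $|\psi_0|_1\le R$.*

Since $K\ell_n/n=o(\rho_n)$, the Lasso is minimax on these designs for large $n$, up to a factor depending only on $V$.

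Next, for a single component, the functional $\omega$ is the right one on each individual design, up to a logarithm and a constant factor in its argument.

**Proposition 3.6.** *Let $K=1$ and $A_\sigma=a_\sigma$, let $\mu_1$ range over $\mathbb R^p$, and let $s_{0,i}=\varphi_{a_\sigma}$ for all $i$, so that $\mathcal D(\lambda)=0$. For every design and every $\lambda>0$, with $\tau=na_\sigma\lambda$,*
$$\omega(7\tau)\le(1+J(7\tau))\big(1+81n\,\mathbb E\,h_n^2(s_0,\widehat s(\lambda))\big).$$

We do not claim that $\Omega_K$ is sharp on every design when $K\ge2$.

## 4. Proof of Theorem 3.1

### 4.1. Statement of the main steps

For $\varepsilon\in(0,1)$ and two densities $s,t$, define
$$\Delta_\varepsilon(s,t)=\frac1\varepsilon\inf_q\Big\{(1-\varepsilon)\mathrm{KL}(t,q)-\ln\int s^{1-\varepsilon}q^\varepsilon\Big\},$$
where $q$ ranges over positive densities. By the triangle inequality for $h$,
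$$\Delta_{1/2}(s,t)\ge\inf_q\{2h^2(t,q)+2h^2(s,q)\}\ge h^2(s,t).\tag{4.1}$$
The first step is a general deviation bound, which uses nothing about the $s_{\psi,i}$ except that they are positive densities.

**Proposition 4.1.** *Let $\Lambda>0$ and $\varepsilon\in(0,1)$. Let $G:\mathbb R^n\to(0,\infty)$ be measurable, with $\mathcal W=\int G<\infty$ and*
$$G(y)\ge e^{-\Lambda|\psi|_1}\prod_{i=1}^ns_{\psi,i}(y_i)\qquad\text{for all }y\text{ and all }\psi\in\Psi.\tag{4.2}$$
*There is a random variable $\Phi\ge0$ with $\mathbb E\Phi\le\mathcal W^{3/2}$ such that, almost surely, for all $\psi\in\Psi$,*
$$\sum_{i=1}^n\Delta_\varepsilon(s_{0,i},s_{\psi,i})\le\sum_{i=1}^n\ln\frac{s_{0,i}}{s_{\psi,i}}(Y_i)+\frac{3\Lambda}\varepsilon|\psi|_1+\frac2\varepsilon\ln\Phi.$$

The second step reduces the mixture to linear regressions.

**Proposition 4.2.** *Under (2.1), for every $\Lambda>0$ there is a function $G$ as in Proposition 4.1 with $\ln\mathcal W\le\Omega_K(a_\sigma\Lambda)+K\ell_n$.*

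The third step returns to the Kullback–Leibler loss.

**Proposition 4.3.** *Let $s,t$ be mixtures of normal densities with means in $[-A_\mu,A_\mu]$ and standard deviations in $[a_\sigma,A_\sigma]$. Then $\mathrm{KL}(s,t)\le\Gamma h^2(s,t)$. Moreover, for every $\kappa\ge1$ there is $\varepsilon\in(0,1)$, depending only on $\kappa$, $A_\mu/a_\sigma$ and $A_\sigma/a_\sigma$, such that*
$$\mathrm{KL}(s,t)\le(1+\kappa^{-1})\Delta_\varepsilon(s,t).$$

For Gaussian location mixtures with compactly supported mixing distribution, the equivalence of $\mathrm{KL}$ and $h^2$ is due to Jia *et al.* [11]; see Lee and Ma [13] for dimension-free constants. Here the variances vary as well.

### 4.2. Proofs

#### 4.2.1. Proof of Proposition 4.1

Mixing a candidate density with the true one is a classical device for likelihood ratios (see [4]). We apply it to the sequential predictions of the density $G/\mathcal W$.

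Factor $G(w)/\mathcal W=\prod_ib_i(w_i|w_1,\dots,w_{i-1})$ into conditional densities, choosing positive versions. Let $W$ have density $G/\mathcal W$. Let $\zeta_1,\dots,\zeta_n$ be independent Bernoulli variables with parameter $\varepsilon$, and take $Y$, $W$ and $\zeta$ independent. Put
$$Z_i=\zeta_iY_i+(1-\zeta_i)W_i,\qquad q_i=\varepsilon s_{0,i}+(1-\varepsilon)b_i(\cdot|W_1,\dots,W_{i-1}),\qquad\alpha_i=\int s_{0,i}^{1-\varepsilon}q_i^\varepsilon ,$$
and
$$U=\frac{G(Z)}{\prod_iq_i(Z_i)},\qquad U'=\prod_i\frac1{\alpha_i}\Big(\frac{q_i}{s_{0,i}}(Y_i)\Big)^\varepsilon .$$
Given $(Y_j,W_j,\zeta_j)_{j<i}$, the variable $Z_i$ has density $q_i$. Integrating out $Z_n,\dots,Z_1$ in turn gives $\mathbb EU=\mathcal W$. Conditioning on $W$ gives $\mathbb EU'=1$. By the Cauchy–Schwarz inequality,
$$\Phi:=\mathcal W\,\mathbb E\big[\sqrt{UU'}\,\big|\,Y\big]=\int G(w)\,\mathbb E_\zeta\big[\sqrt{UU'}\big]_{W=w}\,dw$$
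satisfies $\mathbb E\Phi\le\mathcal W^{3/2}$.

Fix a value $y$ of $Y$ with all $s_{0,i}(y_i)>0$. Fix $\psi\in\Psi$ and write $t_i=s_{\psi,i}$. By (4.2),
$$\ln U\ge-\Lambda|\psi|_1+\sum_i\ln\frac{t_i}{q_i}(Z_i).$$
The $q_i$ do not depend on $\zeta$. When we average over $\zeta$ and add $\ln U'$, the terms $\ln q_i(y_i)$ cancel. Thus, on $\{W=w\}$,
$$\mathbb E_\zeta\ln(UU')\ge-\Lambda|\psi|_1+\varepsilon\sum_i\ln\frac{t_i}{s_{0,i}}(y_i)+T(w),\qquad T(w)=\sum_i\Big[(1-\varepsilon)\ln\frac{t_i}{q_i}(w_i)-\ln\alpha_i\Big].$$
Apply Jensen's inequality in $\zeta$, and use (4.2) again for the factor $G(w)$. This gives
$$\Phi\ge\exp\Big(-\frac32\Lambda|\psi|_1+\frac\varepsilon2\sum_i\ln\frac{t_i}{s_{0,i}}(y_i)\Big)\int e^{T(w)/2}\prod_it_i(w_i)\,dw .$$
Under the product density $\prod_it_i$, the coordinate $w_i$ is independent of $q_i$. The negative part of $T$ is therefore integrable, and $T$ has mean
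$$\sum_i\mathbb E\big[(1-\varepsilon)\mathrm{KL}(t_i,q_i)-\ln\alpha_i\big]\ge\varepsilon\sum_i\Delta_\varepsilon(s_{0,i},t_i).$$
A last application of Jensen's inequality completes the proof. □

#### 4.2.2. Proof of Proposition 4.2

Let $\Sigma=\{a_\sigma e^{j/n}:0\le j\le\lceil n\ln(A_\sigma/a_\sigma)\rceil\}$, so that $|\Sigma|\le2+n\ln(A_\sigma/a_\sigma)$. Every $\sigma\in[a_\sigma,A_\sigma]$ admits $\sigma'\in\Sigma$ with $\sigma\le\sigma'\le e^{1/n}\sigma$, and then $\varphi_\sigma\le e^{1/n}\varphi_{\sigma'}$. Put
$$g_{I,\sigma}(y_I)=\sup_\mu\Big\{e^{-\Lambda\|\mu\|_1}\prod_{i\in I}\varphi_\sigma(y_i-\mu^Tx_i)\Big\}.$$
This function is positive, bounded and lower semicontinuous. By scaling and (2.4), for $\sigma\in\Sigma$,
$$\int g_{I,\sigma}=e^{\omega_I(\sigma\Lambda)}\le e^{\omega_I(a_\sigma\Lambda)}.$$

For a labelling $z\in\{1,\dots,K\}^n$, let $I_k=\{i:z_i=k\}$ and $n_k=|I_k|$. Expanding the likelihood,
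$$e^{-\Lambda|\psi|_1}\prod_is_{\psi,i}(y_i)=\sum_z\prod_k\Big[\pi_k^{n_k}e^{-\Lambda\|\mu_k\|_1}\prod_{i\in I_k}\varphi_{\sigma_k}(y_i-\mu_k^Tx_i)\Big].$$
Since $\prod_k\pi_k^{n_k}\le\prod_k(n_k/n)^{n_k}$, with $0^0=1$, condition (4.2) holds for
$$G(y)=e\sum_z\prod_k\Big[\Big(\frac{n_k}n\Big)^{n_k}\sum_{\sigma\in\Sigma}g_{I_k,\sigma}(y_{I_k})\Big].$$
For fixed $z$, the $K$ factors involve disjoint coordinates. Hence
$$\mathcal W\le e\,|\Sigma|^Ke^{\Omega_K(a_\sigma\Lambda)}\sum_z\prod_k(n_k/n)^{n_k}.$$
The terms with given counts $(n_1,\dots,n_K)$ add up to a multinomial probability, and there are at most $(n+1)^{K-1}$ vectors of counts. We conclude with $e\le n+1$. □

#### 4.2.3. Proof of Proposition 4.3

By scaling we may take $a_\sigma=1$. Write
$$A=A_\mu,\qquad B=A_\sigma,\qquad L=\ln(s/t),\qquad u_0=3+\ln B+\tfrac92A^2,\qquad b=3B^2 .$$
Let $\chi(v)=v\ln v-v+1\ge0$, so that $\mathrm{KL}(s,t)=\int t\chi(s/t)$. We use two lemmas, proved in Section 6.

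**Lemma 4.4.** *In this setting, for all $u\ge0$,*
$$\int_{\{L>u_0+u\}}s\le4e^{-u/b}h^2(s,t).$$

**Lemma 4.5.** *For any positive densities $s,t$, any $M\ge1$ and any $0<\varepsilon\le1/(5M)$,*
$$\Delta_\varepsilon(s,t)\ge(1-4\varepsilon M)\int_{\{s\le Mt\}}t\chi(s/t).$$

We also need the following pointwise form of an inequality of Birgé and Massart [4]:
$$\chi(v)\le(2+\ln_+v)(\sqrt v-1)^2 .\tag{4.3}$$
For $v\le1$, it follows by comparing second derivatives, since both sides vanish with their first derivatives at $1$. For $v=r^2\ge1$, it reads $\ln r\le(r-1)(3r-1)/(4r-2)$. The difference between the right and left sides vanishes at $1$ and has derivative $(r-1)^2(3r-1)/(r(2r-1)^2)\ge0$.

On $\{L>0\}$ we have $(\sqrt s-\sqrt t)^2\le s$. So (4.3) and Lemma 4.4 give
$$\mathrm{KL}(s,t)\le2(2+u_0)h^2+\int s(L-u_0)_+\le(4+2u_0+4b)h^2\le(9A^2+22B^2)h^2 .$$
This is the first claim.

For the second, put
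$$w=2\ln\big(8(\kappa+1)(u_0+b)\big),\qquad M=e^{u_0+bw},\qquad\varepsilon=\frac1{8(\kappa+1)M}.\tag{4.4}$$
We have $\chi(v)\le v\ln v$ for $v\ge1$, $2h^2\le\mathrm{KL}$, and $1+w\le2e^{w/2}$. Lemma 4.4 then yields
$$\int_{\{s>Mt\}}t\chi(s/t)\le\int_{\{L>u_0+bw\}}sL\le4(u_0+bw+b)e^{-w}h^2\le4(u_0+b)e^{-w/2}\,\mathrm{KL}=\frac{\mathrm{KL}}{2(\kappa+1)}.$$
By Lemma 4.5,
$$\Delta_\varepsilon(s,t)\ge\Big(1-\frac1{2(\kappa+1)}\Big)^2\mathrm{KL}(s,t)\ge\frac\kappa{\kappa+1}\mathrm{KL}(s,t).\qquad\square$$

#### 4.2.4. Proof of Theorem 3.1

Take $\Lambda=\varepsilon n\lambda/3$ and $G$ as in Proposition 4.2. Apply Proposition 4.1 at $\widehat\psi$ and use (2.2). For every fixed $\psi\in\Psi$, almost surely,
$$\frac1n\sum_i\Delta_\varepsilon(s_{0,i},s_{\widehat\psi,i})\le\frac1n\sum_i\ln\frac{s_{0,i}}{s_{\psi,i}}(Y_i)+\lambda|\psi|_1+\frac2{\varepsilon n}\ln\Phi .$$
Since $\mathbb E\ln\Phi\le\frac32\ln\mathcal W$, the right side has expectation at most
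$$\mathrm{KL}_n(s_0,s_\psi)+\lambda|\psi|_1+\mathcal R_{3/\varepsilon}(\lambda).$$
Taking $\varepsilon=1/2$, using (4.1) and minimizing over $\psi$ gives (i). Part (ii) follows from (i) and the first claim of Proposition 4.3.

For (iii), take $\varepsilon$ as in (4.4) and use the second claim. As $\Omega_K$ is nonincreasing, $(1+\kappa^{-1})\mathcal R_{3/\varepsilon}\le\mathcal R_{6/\varepsilon}$. Thus (iii) holds with
$$C=6/\varepsilon=48(\kappa+1)\,e^{u_0}\big(8(\kappa+1)(u_0+b)\big)^{2b}.\tag{4.5}$$
□

## 5. Proofs of the other results of Section 3

### 5.1. Proof of Proposition 3.3

*(a)* The lower bound corresponds to the partition with a single nonempty set. For the upper bound, start from (2.4) for the whole sample and move the supremum outside the integral over the coordinates not in $I$. This shows that $\omega_I\le\omega$.

*(b)* We use the functional Santaló inequality, due to Ball in the even case (see [1]). If $f:\mathbb R^d\to\mathbb R$ is even and convex, with $0<\int e^{-f}<\infty$ and Legendre transform $f^*$, then
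$$\int e^{-f}\int e^{-f^*}\le(2\pi)^d .$$
Apply it with $d=|I|$ and $f(y)=\inf_\beta\{\frac12\|y-X_I\beta\|^2+\tau\|\beta\|_1\}$. By (2.4), $\int e^{-f}=(2\pi)^{d/2}e^{\omega_I(\tau)}$.

For $u\in\mathcal C_I(\tau)$ we have $\langle X_I\beta,u\rangle\le\tau\|\beta\|_1$, and therefore $f(y)\ge\langle y,u\rangle-\frac12\|u\|^2$. Since $\mathcal C_I(\tau)$ is a neighbourhood of $0$, this shows that $e^{-f}$ is integrable. It also shows that $f^*(u)\le\frac12\|u\|^2$ on $\mathcal C_I(\tau)$, so that
$$\int e^{-f^*}\ge(2\pi)^{d/2}\,\mathbb P\big(\xi_I\in\mathcal C_I(\tau)\big).$$
The first claim follows. The second follows from the union bound $\mathbb P(\|X^T\xi\|_\infty>\tau_0)\le pe^{-\ln(2p)}=1/2$.

*(c)* The lower bound is Jensen's inequality. For the upper bound, let $c=\sqrt3/2$ and write $\xi=\xi'/2+c\xi''$, with $\xi',\xi''$ independent standard Gaussian vectors. Let $\beta'$ maximize
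$$Q(\beta)=\tfrac12\langle\xi',X\beta\rangle-\tfrac18\|X\beta\|^2-\tfrac78\tau\|\beta\|_1 .$$
The optimality conditions give $Q(\beta'+\gamma)\le Q(\beta')-\frac18\|X\gamma\|^2$ for all $\gamma\in\mathbb R^p$. Evaluating (2.3) at $\beta'/2$ gives $Q(\beta')+\frac\tau8\|\beta'\|_1\le F(\xi',3\tau/2)$.

Put $v=cX\beta'$, which is a function of $\xi'$. For $\beta=\beta'+\gamma$, using $\|\beta\|_1\ge\|\gamma\|_1-\|\beta'\|_1$,
$$\begin{aligned}\langle\xi,X\beta\rangle-\tfrac12\|X\beta\|^2-\tau\|\beta\|_1&=Q(\beta)+c\langle\xi'',X\beta\rangle-\tfrac38\|X\beta\|^2-\tfrac\tau8\|\beta\|_1\\&\le F(\xi',\tfrac32\tau)+\langle\xi'',v\rangle-\tfrac12\|v\|^2+\Big[c\langle\xi''-v,X\gamma\rangle-\tfrac12\|X\gamma\|^2-\tfrac\tau8\|\gamma\|_1\Big].\end{aligned}$$
The bracket is at most $c^2F(\xi''-v,\tau/(8c))\le\frac34F(\xi''-v,\tau/7)$. Take the supremum over $\beta$, exponentiate, and integrate in $\xi''$ after shifting by $v$. We obtain
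$$\omega(\tau)\le\omega(3\tau/2)+\ln\mathbb E\,e^{\frac38N(\tau/7)}.$$

By (2.3), $S=N(\tau/7)^{1/2}$ is a $1$-Lipschitz function of $\xi$. Gaussian concentration [5] gives $\mathbb Ee^{tS}\le e^{t\mathbb ES+t^2/2}$ for all real $t$. With an independent standard normal variable $g$,
$$\mathbb Ee^{\frac38S^2}=\mathbb Ee^{cgS}\le\mathbb Ee^{cg\,\mathbb ES+\frac38g^2}=2e^{\frac32(\mathbb ES)^2}.$$
Hence $\omega(\tau)\le\omega(3\tau/2)+\ln2+\frac32\mathbb EN(\tau/7)$. Iterate $J(\tau)$ times, use the monotonicity of $N$, and conclude with (b). □

### 5.2. Proof of Corollary 3.4

We estimate the probability in Proposition 3.3(b) by Talagrand's chaining argument for small balls (see [14]). We use Šidák's inequality [15]: centered jointly Gaussian variables $Z_j$ satisfy
$$\mathbb P(|Z_j|\le u_j\text{ for all }j)\ge\prod_j\mathbb P(|Z_j|\le u_j).$$

Fix a nonempty $I$, divide the columns of $X_I$ by $D\sqrt{|I|}$, and put $u=\tau/(D\sqrt{|I|})$. Let $T_0=\{0\}$. For $l\ge1$, let $T_l$ be the set of centers of a cover of the columns by at most $H2^{lV}$ balls of radius $2^{-l}$, each containing a column. Link each point of $T_l$ to a point of $T_{l-1}$ at distance at most $3\cdot2^{-l}$.

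Let $l_0\in\mathbb Z$ satisfy $2^{-l_0}\le u<2^{1-l_0}$, and put $u_l=(u/6)2^{-|l-l_0|/2}$. Then $\sum_lu_l\le u$. Suppose that $|\langle\xi_I,e\rangle|\le u_l$ for every $l$ and every link $e$ of level $l$. Summing along chains and passing to the limit, every column $v$ then satisfies $|\langle\xi_I,v\rangle|\le u$.

Write $\vartheta(r)=-\ln\mathbb P(|g|\le r)$, with $g$ standard normal. Šidák's inequality gives
$$\omega_I(\tau)\le\sum_{l\ge1}H2^{lV}\vartheta(2^lu_l/3)\le H2^{l_0V}\sum_{m\in\mathbb Z}2^{mV}\vartheta\big(2^{m-|m|/2}/18\big)\le C_VHu^{-V}.$$
The series converges because $\vartheta(r)=O(\ln(1/r))$ at zero and $\vartheta(r)=O(e^{-r^2/2})$ at infinity.

For any partition, $\sum_k|I_k|^{V/2}\le K^{(1-V/2)_+}n^{V/2}$. This proves (3.2).

Finally, for $\lambda=\rho_n/R$ we have $\mathcal D(\lambda)\le\rho_n$. Since
$$\rho_n^{V+1}=HK^{(1-V/2)_+}(RD/a_\sigma)^Vn^{-1-V/2},$$
inequality (3.2) gives $\mathcal R_6(\lambda)\le C_V\rho_n+6K\ell_n/n$. Apply Theorem 3.1(i) and (ii). □

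### 5.3. Proof of Theorem 3.5

The following lemma is proved in Section 6.

**Lemma 5.1.** *For $f\in[-\frac12,\frac12]^K$, let $t_f=K^{-1}\sum_k\varphi(\cdot-8(k-1)-f_k)$. Then $h^2(t_f,t_{f'})\ge\|f-f'\|^2/(80K)$.*

By scaling, take $a_\sigma=1$. If $V\ge2$, then $\rho_n$ does not depend on $K$, and the one-component models are included in the supremum. In that case we take $K=1$, so that $R\ge8K(K-1)$ always holds. Put
$$\delta=\sqrt{\frac K{4n}},\qquad m=\Big\lfloor\frac12\Big(\frac R{K\delta}\Big)^{V/(V+1)}\Big\rfloor .$$
For $n\ge n_0(V,K,R)$, we have $1\le m<n$ and $m\delta\le1/2$.

For $\theta=(\theta_{kj})\in\{-1,1\}^{Km}$, indexed by $k\le K$ and $2\le j\le m+1$, define $\psi_\theta$ by
$$\pi_k=1/K,\qquad\sigma_k=1,\qquad\mu_{k1}=8(k-1),\qquad\mu_{kj}=\delta\theta_{kj}j^{1/V}\quad(2\le j\le m+1),$$
the other coefficients being zero. Then
$$|\psi_\theta|_1\le4K(K-1)+K\delta m(2m)^{1/V}\le R .$$
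The $k$th mean at $x_i$ is $8(k-1)+\delta\sum_j\theta_{kj}w_{ij}$, and the last term lies in $[-\frac12,\frac12]$. By Lemma 5.1 and the orthogonality of the columns,
$$h_n^2(s_{\psi_\theta},s_{\psi_{\theta'}})\ge\frac{\delta^2}{20K}\,d_H(\theta,\theta'),$$
where $d_H$ is the Hamming distance.

If $d_H(\theta,\theta')=1$, convexity shows that the Kullback–Leibler divergence between the two laws of the sample is at most $2n\delta^2/K=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Assouad's lemma [23] then gives $\max_\theta\mathbb E_\theta d_H(\widehat\theta,\theta)\ge Km/4$ for every estimator $\widehat\theta$.

Given $\widetilde s$, let $\widehat\theta$ minimize $h_n(\widetilde s,s_{\psi_\theta})$. Then $h_n(s_{\psi_{\widehat\theta}},s_{\psi_\theta})\le2h_n(\widetilde s,s_{\psi_\theta})$, so
$$\max_\theta\mathbb E_\theta h_n^2(s_{\psi_\theta},\widetilde s)\ge\frac{\delta^2}{80K}\cdot\frac{Km}4=\frac{Km}{1280n}\ge c_VK^{\frac{2-V}{2V+2}}R^{\frac V{V+1}}n^{-\frac{V+2}{2V+2}}.\qquad\square$$

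### 5.4. Proof of Proposition 3.6

Here $Y=a_\sigma\xi$, and the fitted means are $a_\sigma f_i$ with $f=X\widehat\beta$ as in Section 2.4. Therefore
$$nh_n^2(s_0,\widehat s(\lambda))=\sum_i(1-e^{-f_i^2/8})\ge\frac19\sum_i\min(f_i^2,1).$$
The vector $f$ is the residual of the projection of $\xi$ on a symmetric convex set. So each $f_i$ is an odd $1$-Lipschitz function of $\xi$, and in particular $\mathbb P(f_i>1)\le1/2$.

Let $\overline\Phi$ be the standard normal tail function, and write $\mathbb P(f_i>1)=\overline\Phi(t)$ with $t\in[0,\infty]$. The Gaussian isoperimetric inequality [5] gives, for $u\ge0$,
$$\mathbb P(f_i>1+u)\le\overline\Phi(t+u)\le e^{-u^2/2}\,\mathbb P(f_i>1).$$
Integrating, $\mathbb Ef_i^2\mathbb 1_{f_i>1}\le(3+\sqrt{2\pi})\,\mathbb P(f_i>1)$. By symmetry, $\mathbb Ef_i^2\le6\,\mathbb E\min(f_i^2,1)$. Hence $\mathbb EN(\tau)\le54n\,\mathbb Eh_n^2$, and Proposition 3.3(c) at $7\tau$ gives the result. □

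## 6. Proofs of the lemmas

### 6.1. Proof of Lemma 4.4

On $\{L>u_0\}$ we have $(\sqrt s-\sqrt t)^2\ge(1-e^{-3/2})^2s\ge s/2$. This proves the case $u=0$.

For $|y|\le2A$, we have $s(y)\le(2\pi)^{-1/2}$ and $t(y)\ge(2\pi)^{-1/2}B^{-1}e^{-9A^2/2}$. Hence $L(y)\le u_0$.

For $y>2A$, both $-s'(y)/s(y)$ and $-t'(y)/t(y)$ are averages of quantities $(y-m)/\sigma^2$ with $|m|\le A$ and $1\le\sigma\le B$. They therefore lie in $[y/(2B^2),3y/2]$. In the variable $v=y^2>4A^2$, put $f(v)=s(\sqrt v)/(2\sqrt v)$. Then
$$\frac d{dv}L(\sqrt v)\le\frac34,\qquad\frac d{dv}\ln f(v)\le-\frac1{4B^2}.$$
Let $d=4u/3$. If $L(\sqrt v)>u_0+u$, the first inequality gives $v-d>4A^2$ and $L(\sqrt{v-d})>u_0$. The second then gives $f(v)\le e^{-u/b}f(v-d)$. Changing variables,
$$\int_{\{y>0,\ L>u_0+u\}}s\le e^{-u/b}\int_{\{y>0,\ L>u_0\}}s .$$
The same holds for $y<0$. Add the two inequalities and use the case $u=0$. □

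### 6.2. Proof of Lemma 4.5

Let $q$ be a positive density. Since $-\ln\alpha\ge1-\alpha$, the expression minimized in the definition of $\Delta_\varepsilon$ is at least $\int\mathcal J$, where
$$\mathcal J=(1-\varepsilon)\Big(t\ln\frac tq-t+q\Big)+\big((1-\varepsilon)s+\varepsilon q-s^{1-\varepsilon}q^\varepsilon\big)\ge0 .$$
Consider a point where $v=s/t\le M$, and put $z=\varepsilon(1-v^{1-\varepsilon})/(1-\varepsilon)\ge-1/4$. The arithmetic-geometric mean inequality and the nonnegativity of $\chi$ give
$$s^{1-\varepsilon}q^\varepsilon\le(1-\varepsilon)sv^{-\varepsilon}+\varepsilon qv^{1-\varepsilon},\qquad t\ln\frac tq-t+q\ge t\ln(1+z)-qz .$$
When these are inserted in $\mathcal J$, the terms in $q$ cancel. Using $\ln(1+z)\ge z-z^2$, we obtain
$$\frac{\mathcal J}t\ge(1-\varepsilon)\big[\ln(1+z)+v-v^{1-\varepsilon}\big]\ge\big[\varepsilon+(1-\varepsilon)v-v^{1-\varepsilon}\big]-(1-\varepsilon)z^2 .$$

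The last bracket and $\chi$ both vanish with their first derivatives at $v=1$. On $(0,M]$, the second derivative of the bracket is $\varepsilon(1-\varepsilon)v^{-1-\varepsilon}\ge\varepsilon(1-\varepsilon)M^{-\varepsilon}\chi''(v)$. Moreover,
$$(1-\varepsilon)M^{-\varepsilon}\ge1-\varepsilon(1+\ln M)\ge1-\varepsilon M .$$
So the bracket is at least $\varepsilon(1-\varepsilon M)\chi(v)$.

Finally, $\chi''\ge1/M$ on $(0,M]$ and $|1-v^{1-\varepsilon}|\le|1-v|$. Hence
$$(1-\varepsilon)z^2\le\tfrac54\varepsilon^2(1-v)^2\le\tfrac52\varepsilon^2M\chi(v).$$
Thus $\mathcal J\ge\varepsilon(1-4\varepsilon M)t\chi(v)$ on $\{s\le Mt\}$. Integrate and take the infimum over $q$. □

### 6.3. Proof of Lemma 5.1

Put $d_k=f_k-f'_k$ and $u_k=\varphi(\cdot-8(k-1)-f_k)-\varphi(\cdot-8(k-1)-f'_k)$. Let
$$\gamma(r)=\int\varphi'(y)\varphi'(y-r)\,dy=\frac1{4\sqrt\pi}\Big(1-\frac{r^2}2\Big)e^{-r^2/4}.$$
Writing $u_k$ as an integral of translates of $\varphi'$ shows that $\int u_ku_l$ equals $d_kd_l$ times an average of $\gamma$ over points within distance $1$ of $8(k-l)$.

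Now $\gamma\ge0.054$ on $[-1,1]$. Also, $|\gamma|$ decreases on $[7,\infty)$ and $2\sum_{j\ge1}|\gamma(8j-1)|\le10^{-4}$. Using $2|d_kd_l|\le d_k^2+d_l^2$, we get
$$\int(t_f-t_{f'})^2=\frac1{K^2}\sum_{k,l}\int u_ku_l\ge\frac{\|d\|^2}{20K^2}.$$
The means within each mixture are at least $7$ apart, so $t_f$ and $t_{f'}$ are bounded by $1/(2K)$. Therefore
$$\int(t_f-t_{f'})^2=\int\big(\sqrt{t_f}-\sqrt{t_{f'}}\big)^2\big(\sqrt{t_f}+\sqrt{t_{f'}}\big)^2\le\frac4Kh^2(t_f,t_{f'}).$$
The two inequalities give the lemma. □
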